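# Feature Stein Discrepancies in Near-Linear Time in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature Stein discrepancies (ΦSDs) judge a sample by the $L^r$ norm of its Stein-transformed features. Importance sampling is known to approximate them in near-linear time, but only for samples that obey a uniform moment bound, and with constants that are not controlled in the dimension. We remove both restrictions for Gaussian features. For every $\gamma>0$ and $r\in[1,2]$, we approximate the ΦSD of any $N$ points in $\mathbb R^D$, under any target, to fixed relative error and polynomially small additive error in $O(N^{1+\gamma}D^{2+\gamma})$ time. The constant does not depend on the dimension, sample, target or bandwidth. The same holds for the $L^1$ inverse multiquadric ΦSD once $D$ exceeds a constant multiple of $\log N$. For dissipative targets, the Gaussian statistic with $r=1$ vanishes exactly when the sample converges in 1-Wasserstein distance. Our sampler also approximates the total variation distance between two Gaussian location mixtures to relative error, in time near-linear in the number of components whenever that distance is at least inverse polynomial.

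## 1 Introduction

Stein discrepancies compare a sample with a target distribution whose normalizing constant is unknown [13]. The most widely used one, the kernel Stein discrepancy (KSD) [7, 14, 23], takes time quadratic in the sample size $N$. To lower this cost, Huggins and Mackey [15] replaced the Hilbert norm in the KSD by an $L^r$ norm and estimated the resulting *feature Stein discrepancy* (ΦSD) by importance sampling. Their best statistic, the L1 IMQ, uses $r=1$ and inverse multiquadric features. They proved that $O(N^{\gamma})$ random features, for any $\gamma>0$, suffice to avoid underestimating a ΦSD of size $N^{-1/2}$.

That guarantee leaves out two situations in which a fast quality measure is especially needed. The first is a bad sample. The theorem assumes a uniform moment bound on the sample, which already implies tightness, and some such assumption is necessary. For example, take a Gaussian target and place half of the points at each of $\pm t_Ne_1$. With fixed hyperparameters, the proposal stays at the origin, so the L1 IMQ estimate tends to zero in probability if $t_N$ grows fast enough. The second situation is high dimension, since the dependence of the constants on $D$ is not controlled. The simpler bounded-weight proposal in [15] is guaranteed to work with order $N^{r/2}$ features, which costs $N^{3/2}$ even for $r=1$.

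We show that neither situation is an obstacle to near-linear time. We construct a proposal distribution that adapts to the integrand and can be sampled in near-linear time. It gives a two-sided relative error guarantee for every sample, every target and every $r\in[1,2]$ (Theorem 3.1). For $r=1$ the resulting statistic determines Wasserstein convergence with no condition on the sample (Theorem 3.2). Both results rest on an algorithm for the $L^r$ norm of an arbitrary signed sum of Gaussians (Theorem 3.3), which also computes total variation distances between mixtures (Corollary 3.7). We then derive a finite-sample goodness-of-fit test (Theorem 4.1). These are complexity results: the constants depend very badly on $\gamma$, and we report no experiments.

**Notation.** We write $\mu(f)=\int f\,d\mu$ and $[N]=\{1,\dots,N\}$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_r$ is the $L^r$ norm of a function or the entrywise $\ell_r$ norm of a tensor. The density of $\mathcal N(0,\sigma^2I)$ on $\mathbb R^D$ is $\varphi(\cdot\,;\sigma)$, and $W_1$ is the 1-Wasserstein distance. Running times count real arithmetic operations, comparisons, evaluations of $\exp$, $\log$ and the floor function, and draws of uniform or Gaussian variables.

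## 2 Feature Stein discrepancies

Let $P$ have a positive $C^1$ density $p$ on $\mathbb R^D$ with score $b=\nabla\log p$, and let $Q_N=\frac1N\sum_{i}\delta_{x_i}$. The coordinates of the Langevin Stein operator are $\mathcal T_dg=b_dg+\partial_dg$. Given a feature function $\Phi(x,z)$, on whose first argument $\mathcal T_d$ acts, the ΦSD of order $r$ is [15]

$$
\Phi\mathrm{SD}_r(Q_N,P)=\Big(\sum_{d=1}^D\|Q_N(\mathcal T_d\Phi)\|_r^2\Big)^{1/2}.
$$

Each function $z\mapsto Q_N(\mathcal T_d\Phi)(z)$ is a sum of $N$ terms, and these nearly cancel when the sample is good. Near-linear time permits only about $N^\gamma$ evaluations of the sum, while its norm may come from a region that a typical feature location reaches with probability $N^{-1/2}$. Fast summation does not resolve this. Under the strong exponential time hypothesis, evaluating a sum of $N$ Gaussians at $N$ given points to inverse polynomial precision takes $N^{2-o(1)}$ time in high dimension [1].

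**Special cases.** For $r=2$ the ΦSD is a KSD and has a closed form with $N^2$ terms. For $r<2$ no such formula is available. We write $\mathcal P$ for the distantly dissipative targets with Lipschitz score, as in [14, 15]. We use only two consequences of membership: $\|b(x)\|\le C(1+\|x\|)$, and $\langle b(x),x\rangle\le-\kappa\|x\|^2$ for some $\kappa>0$ and all large $\|x\|$.

## 3 Approximating a feature Stein discrepancy

We first specify the features and state our guarantees. We then describe the proposal distribution and apply it to total variation distances.

### 3.1 Selecting a feature function $\Phi$

**Assumption A.** We have $\Phi(x,z)=A(x)F(x-z)$, where the tilt $A\in C^1$ is positive and may depend on the sample. For some $\sigma>0$, one of the following holds.

1. *(Gaussian)* $r\in[1,2]$ and $F=\varphi(\cdot\,;\sigma)^{1/r}$.
2. *(L1 IMQ)* $r=1$ and $F$ is the probability density proportional to $\big(1+\frac{\|x\|^2}{(2\beta-D)\sigma^2}\big)^{-\beta}$, where $\beta\ge D$.

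Up to normalization, the second case contains the L1 IMQ features of [15]. The input to our algorithm consists of the sample points and the values of $b$, $A$ and $\nabla A$ at those points. The natural unit for additive error is

$$
B=Q_N\big(\|Ab+\nabla A\|+A/\sigma\big).
$$

Our main result is proved in Appendix A.

**Theorem 3.1 (Near-linear time in any dimension).** *For every $\gamma>0$ there is a constant $C_\gamma$, depending only on $\gamma$, with the following property. Let $\varepsilon,\eta,\delta\in(0,1/2)$ and $K=ND/(\varepsilon\eta)$. Suppose Assumption A holds, and in the L1 IMQ case suppose also that $D\ge C_\gamma\log K$. Then a randomized algorithm with running time at most*

$$
C_\gamma\,ND^2K^\gamma\varepsilon^{-2}\log(1/\delta)
$$

*returns $\hat S$ such that, with probability at least $1-\delta$,*

$$
|\hat S-\Phi\mathrm{SD}_r(Q_N,P)|\le\varepsilon\,\Phi\mathrm{SD}_r(Q_N,P)+\eta B.
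$$

Since $\gamma$ is arbitrary, $\eta$ may be any fixed negative power of $N$. The proof also allows arbitrary real weights in place of $1/N$, with their absolute values used in $B$.

The Gaussian KSD fails to detect non-convergence when $D\ge3$ [14, Thm. 6]. At $r=1$, Gaussian features succeed without any tilt, as we prove in Appendix B.

**Theorem 3.2 (Determining convergence).** *Let $P\in\mathcal P$, and use Gaussian features with $r=1$, $A=1$ and fixed $\sigma$. For any sequence of sample measures $Q_N$, compute $\hat S_N$ with $\varepsilon=1/4$, $\eta=1/N$ and $\delta=1/N^2$. Then, with probability one,*

$$
\hat S_N\to0\iff\Phi\mathrm{SD}_1(Q_N,P)\to0\iff W_1(Q_N,P)\to0 .
$$

*For any $\gamma>0$, computing $\hat S_N$ takes $O(N^{1+\gamma}D^{2+\gamma})$ time, with a constant depending only on $\gamma$.*

### 3.2 Selecting an importance sampling distribution

Theorem 3.1 reduces to a statement about signed sums of spherical Gaussians. Let $\varphi_i=\varphi(\cdot-x_i;\sigma_i)$ for $i\in[N]$, and put

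$$
f=\sum_{i=1}^Nw_i\varphi_i^{1/r},\qquad \sum_i|w_i|\le1,\qquad I=\int|f|^r .
$$

**Theorem 3.3 (Norms of Gaussian sums).** *For every $\gamma>0$ there is a constant $C_\gamma$ with the following property. Let $r\in[1,2]$, $\varepsilon,\delta\in(0,1/2)$ and $K\ge\max(N,1/\varepsilon)$. Suppose that the $\sigma_i$ are all equal or that $D\ge C_\gamma\log K$. Then in time $C_\gamma NDK^\gamma\varepsilon^{-2}\log(1/\delta)$ one can compute $\hat I\ge0$ such that*

$$
|\hat I-I|\le\varepsilon(I+1/K)
$$

*with probability at least $1-\delta$.*

The proof, in Appendix C, combines three propositions that are proved in Appendices D–F. Write $L=\log K$ and measure the separation of two components by

$$
\rho(i,j)^2=\frac{\|x_i-x_j\|^2}{\sigma_i\sigma_j}+D\log^2\frac{\sigma_i}{\sigma_j}.
$$

First we cover the components by balls that overlap little, even after they are greatly enlarged.

**Proposition 3.4 (Sparse covers).** *Let $1/\theta$ be a positive integer, and let $\psi$ be a function with $\psi(a)\ge a$ on $[1,\infty)$. There is $C=C(\theta,\psi)$ such that the following holds when $K\ge\max(N,C)$ and $D\ge CL$. With probability at least $0.95$, in time $CNDK^{2\theta}L^C$, one finds centers $\mathcal C\subseteq[N]$, numbers $a_c\in[1,C]$, a partition $(O_c)_{c\in\mathcal C}$ of $[N]$, and the sets*

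$$
S_c=\{i:\rho(i,c)\le\psi(a_c)\sqrt L\}.
$$

*They satisfy $\rho(i,c)\le a_c\sqrt L$ for $i\in O_c$, and every index lies in at most $\Delta=CLK^\theta$ of the sets $S_c$.*

Around each center we place a large set of feature locations that has a short description. Split the coordinates into $n\le D$ blocks, each of size at most $2D/n$. For $j\in[n]$ and $k\in[m]$, let $G_{j,k}$ be independent standard Gaussian vectors supported on block $j$. Let $U$ be an independent, uniformly random orthogonal matrix. The *random grid* consists of the $m^n$ points

$$
\xi(\mathbf k)=\sum_{j=1}^nUG_{j,k_j},\qquad \mathbf k\in[m]^n .
$$

Each point is standard Gaussian. Although the grid is built from only $nm$ vectors, it detects events far rarer than $1/(nm)$.

**Proposition 3.5 (Second moments of random grids).** *Let $\theta\in(0,1]$, $a\ge1$ and $n=\lceil400a^3/\theta^3\rceil$. There is $C=C(\theta,a)$ such that the following holds when $L\ge1$, $D\ge CL$ and $m\ge K^\theta$. Let $Z$ be standard Gaussian, and suppose $g\ge0$ satisfies $\mathbb Eg(Z)\le\bar g$ and $(\mathbb Eg(Z)^2)^{1/2}\le K^a\bar g$. Then*

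$$
\mathbb E\Big(m^{-n}\sum_{\mathbf k}g(\xi(\mathbf k))\Big)^2\le2^{n+1}\bar g^2 .
$$

The grid is too large to enumerate. However, the summands of $\xi(\mathbf k)$ are orthogonal, so any ratio of spherical Gaussian densities is a rank-one tensor in $\mathbf k$. The norm of a sum of such tensors can be estimated crudely by a known sketching method [10, 16].

**Proposition 3.6 (Crude tensor norms).** *Let $r\in[1,2]$, and let $T$ be a tensor with at most $n$ modes of size $m$, given as a sum of $N'\ge1$ rank-one tensors. Put $\Lambda=\big((16n)^4\log(16enm)\big)^n$. For any integer $q\ge1$, in time $O(N'nmq)$ one can compute a nonnegative number that lies in $[\|T\|_r^r,\Lambda\|T\|_r^r]$ with probability at least $1-e^{-q/8}$.*

Our proposal picks a grid and then picks $k_1,\dots,k_n$ in turn, with probabilities proportional to these crude norms.

The size of the grid is what makes this work. The grid at $c$ is large enough to integrate $|f|^r$ over the region belonging to $O_c$. It is also small enough that every component outside $S_c$ is negligible at all of its points. Those components can therefore be dropped without disturbing the cancellation in $f$, and each component enters only $\Delta$ of the local problems.

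### 3.3 Example: total variation between Gaussian mixtures

Taking $r=1$ and letting $f$ be half the difference of two mixture densities gives the following result, proved in Appendix G.

**Corollary 3.7.** *Consider two mixtures of Gaussians $\mathcal N(x_i,\sigma^2I)$ on $\mathbb R^D$, with $N$ components in total and unknown total variation distance $\tau>0$. For every $\gamma>0$ and $\varepsilon,\delta\in(0,1/2)$, there is an algorithm that, with probability at least $1-\delta$, returns $\tau$ up to a factor $1\pm\varepsilon$ within time*

$$
C_\gamma\,ND\,\big(N/(\varepsilon\tau)\big)^\gamma\varepsilon^{-2}\log(1/\delta).
$$

The means and weights are arbitrary. In particular, the corollary covers the $L^1$ distance between two Gaussian kernel density estimates.

## 4 Goodness-of-fit testing with ΦSDs

Suppose now that the sample is drawn i.i.d. from $\mu$ and that we wish to test $H_0:\mu=P$. Use Gaussian features with $r=1$ and $A=1$. Fix $x_0\in\mathbb R^D$ and define

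$$
V(\mu)=\mathbb E_\mu\Big[e^{\|X-x_0\|^2/\sigma^2}\Big(\big\|b(X)+\tfrac{X-x_0}{\sigma^2}\big\|^2+\tfrac D{\sigma^2}\Big)\Big].
$$

The next result is proved in Appendix G.

**Theorem 4.1 (Finite-sample testing).** *Let $N\ge3$ and $\alpha\in(0,1/3)$, and suppose $V(P)$ and $V(\mu)$ are finite. Compute $\hat S$ with $\varepsilon=1/4$, $\eta=1/N$ and $\delta=\alpha$, and reject $H_0$ when*

$$
\hat S>\frac BN+\frac54\sqrt{\frac{V(P)}{\alpha N}} .
$$

*This test has level at most $2\alpha$. Its power is at least $1-3\alpha$ whenever*

$$
\Phi\mathrm{SD}_1(\mu,P)\ge\frac{2\sqrt{V(P)}+2\sqrt{V(\mu)}}{\sqrt{\alpha N}}+\frac{3\,\mathbb E B}{\alpha N}.
$$

For $P=\mathcal N(0,I)$, $x_0=0$ and $\sigma^2=4D$, a direct calculation gives $V(P)\le4D$. Thus the $N^{-1/2}$ regime, in which relative error matters, is reached at sample sizes polynomial in $D$. Since Theorem 3.1 allows signed weights, it also approximates wild bootstrap replicates of the statistic.

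## 5 Discussion and related work

We have shown that ΦSDs with Gaussian features can be computed in near-linear time for every $r\in[1,2]$, with no assumption on the sample and polynomial dependence on the dimension.

Most work since [15] concerns the Hilbertian case. It includes Nyström approximations [18] and sample compression [11], whose guarantees use tail or spectral conditions. The Gaussian kernel sketches of [2, 25] have costs that grow with the radius of the data. The recent algorithm of Choi, Pandey and Sarkar [6] needs no tail condition and is subquadratic for $D=o(\log N/\log\log N)$. None of these methods treats $r<2$.

For total variation, relative approximations are known for two Gaussians [5] and for mixtures of a constant number of discrete product distributions [12]. Bhattacharyya, Cormode, Fu and Meel [4] made the dependence on the number of product components polynomial. Their algorithm handles arbitrarily small distances, whereas Corollary 3.7 pays a factor $\tau^{-\gamma}$. We know of no earlier algorithm that is near-linear in the number of components and polynomial in $D$ at all inverse polynomial distances.

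Several of our ingredients are borrowed.

- Proposition 3.4 combines the sampling hierarchy of Thorup and Zwick [26] with the hashing scheme of [9].
- Proposition 3.6 is a variant of the product sketches in [10, 16], using the exponential scaling of [3]. See [22] for more accurate sketches.
- Sampling a tensor entry one mode at a time from such sketches is due to Diao et al. [10]. The tree estimator goes back to Knuth [20], and the use of a canonical owner to avoid double counting is as in [19].
- The random grid is related to sparse superposition codes [17] and to product-form estimators [21].
- The tightness argument in Appendix B follows the coercive test function strategy of [14].

The new steps are the second moment bound for grids and the use of their limited size to localize an arbitrary signed sum.

Some cases remain open. We do not treat $r>2$, the hyperbolic secant features of [15], or the L1 IMQ when $D<C_\gamma\log K$. It would also be valuable to replace $C_\gamma K^\gamma$ by a modest power of $\log K$.

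## A Proof of Theorem 3.1: Near-linear time in any dimension

We first approximate the IMQ feature by a short Gaussian mixture.

**Lemma A.1.** *Let $F$ be as in Assumption A(2), and let $1\le\ell\le\beta/9$. In time $O(\ell)$ one can compute the weights and variances of a mixture $\tilde F$ of at most $6\ell+3$ centered spherical Gaussians with $\|F-\tilde F\|_1\le6e^{-\ell}$.*

*Proof.* Put $\lambda=\beta-D/2\ge\beta/2$. Let $g(u)\propto\exp(\lambda u-\lambda e^u)$ be the density of $\log(T/\lambda)$ for $T\sim\mathrm{Gamma}(\lambda,1)$. Then

$$
F(x)=\int g(u)\,\varphi(x;\sigma e^{-u/2})\,du. \tag{1}
$$

For fixed $x$, the integrand is proportional to $\exp(\beta u-ye^u)$ with $y=\lambda+\|x\|^2/(2\sigma^2)$. Let $s=\sqrt{\ell/\beta}\le1/3$. Shifting the contour by $\pm is$ bounds the Fourier transform of the integrand at frequency $\omega$ by

$$
e^{-s|\omega|}(\cos s)^{-\beta}F(x)\le e^{\ell-s|\omega|}F(x).
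$$

By Poisson summation, the trapezoidal rule for (1) with step $s/\ell$ has relative error at most $2e^\ell\sum_{k\ge1}e^{-2\pi\ell k}\le e^{-\ell}$ at every $x$.

Now discard the nodes with $|u|>3s+s/\ell$, leaving at most $6\ell+3$. Since $g$ is unimodal with mode $0$, the discarded mass is at most $\mathbb P(|\log(T/\lambda)|>3s)$. The Chernoff bound and the inequality $e^u-1-u\ge u^2/3$ on $[-1,1]$ bound this by $2e^{-3\lambda s^2}\le2e^{-\ell}$. The $L^1$ error so far is at most $3e^{-\ell}$, and normalizing the weights at most doubles it. ∎

To prove the theorem, rescale $A$ so that $B=1$, and let $h=\eta/(5\sqrt D)$. Write

$$
f_d(z)=Q_N(\mathcal T_d\Phi)(z)=\frac1N\sum_i\big[(Ab_d+\partial_dA)(x_i)F(x_i-z)+A(x_i)\,\partial_dF(x_i-z)\big].
$$

In both cases of Assumption A we have $\|\partial_d^2F\|_r\le3/\sigma^2$. In the Gaussian case this follows from $\partial_d^2F=\big(x_d^2/(r\sigma^2)^2-1/(r\sigma^2)\big)F$. In the IMQ case it follows from (1) and $\int e^ug(u)\,du=1$.

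Replace $\partial_dF$ by its forward difference with step $h\sigma$. This changes $f_d$ by at most $3h/2$ in $L^r$. The result is a combination of $2N$ translates of $F$ whose coefficients have absolute sum at most $2/h$. In the IMQ case, also replace $F$ by the mixture of Lemma A.1 with $\ell=\log(24/h^2)$, which adds an error of at most $h/2$. The lemma applies because $\beta\ge D\ge C_\gamma\log K$.

We obtain a function $\tilde f_d$ with $\|\tilde f_d-f_d\|_r\le2h$ such that $h\tilde f_d/2$ has the form required by Theorem 3.3, with $N'=O(N\log K)$ terms. Apply that theorem with exponent $\gamma/5$, failure probability $\delta/D$ and parameter $K'=\max(N',1/\varepsilon,h^{-4})=O(K^4)$. Set $s_d=(2/h)\hat I^{1/r}$. By subadditivity of $t\mapsto t^{1/r}$,

$$
\big|s_d-\|\tilde f_d\|_r\big|\le\varepsilon\|\tilde f_d\|_r+\frac{2}{h\sqrt{K'}}\le\varepsilon\|\tilde f_d\|_r+2h .
$$

Hence, with probability at least $1-\delta$, we have $|s_d-\|f_d\|_r|\le\varepsilon\|f_d\|_r+5h$ for all $d$. The triangle inequality in $\mathbb R^D$ gives the claim for $\hat S=(\sum_ds_d^2)^{1/2}$. Summing the costs of the $D$ calls gives the running time. ∎

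## B Proof of Theorem 3.2: Determining convergence

By rescaling, assume $\sigma=1$. For $Q$ with a finite first moment, let

$$
v_Q(z)=\int(b(x)+z-x)\,\varphi(z-x;1)\,Q(dx).
$$

The coordinates of $v_Q$ are the functions $Q(\mathcal T_d\Phi)$. Write $S(Q)=\Phi\mathrm{SD}_1(Q,P)$.

**Continuity.** The map $x\mapsto\mathcal T_d\Phi(x,\cdot)$ is continuous into $L^1$ and has norm $O(1+\|x\|)$. If $W_1(Q_N,Q)\to0$, couple $X_N\sim Q_N$ and $X\sim Q$ so that $\mathbb E\|X_N-X\|\to0$. Then $\|\mathcal T_d\Phi(X_N,\cdot)-\mathcal T_d\Phi(X,\cdot)\|_1$ is uniformly integrable and tends to zero in probability. Thus $S(Q_N)\to S(Q)$. Integration by parts gives $S(P)=0$, so $W_1(Q_N,P)\to0$ implies $S(Q_N)\to0$.

**Tails.** Let $\xi$ be standard Gaussian, and define

$$
h_R(z)=-\frac z{\|z\|}1\{\|z\|>R\},\qquad g_R(x)=\mathbb E\langle b(x)+\xi,h_R(x+\xi)\rangle .
$$

Then $Q(g_R)=\int\langle v_Q,h_R\rangle\le\sqrt D\,S(Q)$. By dissipativity and the linear growth of $b$, there is $t\in(0,1/2)$ such that

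$$
-\langle b(x)+\xi,x+\xi\rangle\ge\kappa\|x\|^2/2
$$

whenever $\|x\|$ is large and $\|\xi\|\le t\|x\|$.

Take $R$ large. On the event $\|\xi\|\le t\|x\|$, the integrand defining $g_R$ vanishes unless $\|x\|\ge R/2$, so it is at least $\frac\kappa4\|x\|1\{\|x\|>2R\}$. Off this event, its absolute value is at most $C(1+\|\xi\|)1\{\|\xi\|>tR/2\}$. The event has probability at least $1/2$ when $\|x\|>2R$. Therefore

$$
\tfrac\kappa8\,Q\big(\|x\|1\{\|x\|>2R\}\big)\le\sqrt D\,S(Q)+o_R(1), \tag{2}
$$

where $o_R(1)$ does not depend on $Q$ and tends to zero as $R\to\infty$.

**Identification.** If $S(Q_N)\to0$, then (2) makes $(Q_N)$ relatively compact in $W_1$. Any limit point $Q$ has $S(Q)=0$, which means $\varphi(\cdot\,;1)*(b_dQ-\partial_dQ)=0$ for all $d$. Taking Fourier transforms gives $\partial_dQ=b_dQ$. Testing this identity against $\chi/p$ for $\chi\in C_c^1$ shows that the measure $Q/p$ has zero gradient. Hence $Q=P$, and so $W_1(Q_N,P)\to0$.

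**The estimator.** Fixing $R$ in (2) gives $B\le C(1+S(Q_N))$ with $C$ independent of $N$. By Theorem 3.1 and the Borel–Cantelli lemma, almost surely

$$
|\hat S_N-S(Q_N)|\le S(Q_N)/4+C(1+S(Q_N))/N
$$

for all large $N$. Thus $\hat S_N\to0$ if and only if $S(Q_N)\to0$. The running time follows from Theorem 3.1 with exponent $\gamma/3$. ∎

## C Proof of Theorem 3.3: Norms of Gaussian sums

**Lemma C.1.** *The separation $\rho$ has the following properties.*

1. *$\int\sqrt{\varphi_i\varphi_j}\le\exp(-\min(\rho(i,j)^2,D)/13)$.*
2. *If $\rho(i,j)\le\sqrt D/10$, then $\int\varphi_i^2/\varphi_j\le\exp(3\rho(i,j)^2)$.*
3. *If $\rho(i,j)\le s$ and $\rho(j,k)\le s$, where $s\le\sqrt D/10$, then $\rho(i,k)\le3s$.*

*Proof.* Put $u=\log(\sigma_i/\sigma_j)$ and $y=\|x_i-x_j\|^2/(\sigma_i\sigma_j)$, so that $\rho(i,j)^2=y+Du^2$. Gaussian integration gives

$$
-\log\int\sqrt{\varphi_i\varphi_j}=\frac D2\log\cosh u+\frac y{8\cosh u}
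$$

and, when $e^{2u}<2$,

$$
\log\int\frac{\varphi_i^2}{\varphi_j}=-\frac D2\log\big(1-(e^{2u}-1)^2\big)+\frac{ye^u}{2-e^{2u}} .
$$

For $|u|\le1$ we have $\log\cosh u\ge u^2/3$ and $8\cosh u\le13$. For $|u|>1$ we have $\log\cosh u\ge1/3$. This proves part 1.

In part 2 we have $|u|\le0.1$, and the two terms in the last display are at most $3Du^2$ and $3y$.

In part 3, both $\sigma_i$ and $\sigma_k$ are within a factor $e^{0.1}$ of $\sigma_j$. The Euclidean triangle inequality then gives $\rho(i,k)\le e^{0.05}(\rho(i,j)+\rho(j,k))$. ∎

**Parameters.** Choose $\theta\le\min(\gamma,1)/4$ with $1/\theta$ an integer, and define

$$
m=\lceil K^\theta\rceil,\qquad n(a)=\lceil400(4a^2)^3/\theta^3\rceil,\qquad \psi(a)=\sqrt{13(n(a)+7)} .
$$

Below, $C$ denotes constants that depend only on $\theta$, and $\tilde O$ hides factors $CL^C$.

We may increase $K$ so that $K\ge C$. We may also assume $D\ge CL$. Indeed, if the variances all equal $\sigma^2$, appending zero coordinates to every $x_i$ multiplies $f$ by a factor $\varphi(\cdot\,;\sigma)^{1/r}$ in the new variables and leaves $I$ unchanged.

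Run the algorithm of Proposition 3.4 and condition on its success. Put $n_c=n(a_c)$, let $\bar n\le C$ be an upper bound for all the $n_c$, and write $\bar I=I+1/K$.

**Step 1: Discretizing the integral.** Let $i(z)$ be the smallest index that maximizes $\varphi_i(z)$. The sets $V_c=\{z:i(z)\in O_c\}$ partition $\mathbb R^D$. Define

$$
g_c=|f|^r1_{V_c}/\varphi_c,\qquad \bar g_c=K^{-2}+\int_{V_c}|f|^r .
$$

Then $\sum_c\bar g_c\le\bar I$. Since $|f(z)|^r\le\varphi_{i(z)}(z)$, Lemma C.1(2) gives

$$
\int g_c^2\varphi_c\le\sum_{i\in O_c}\int\frac{\varphi_i^2}{\varphi_c}\le K^{1+3a_c^2}\le\big(K^{4a_c^2}\bar g_c\big)^2. \tag{3}
$$

Let $R=\lceil80\cdot2^{\bar n+1}/\varepsilon^2\rceil$, so that $R\le K^3$. For each $c\in\mathcal C$ and $t\in[R]$, draw an independent random grid $\xi_{c,t}$ with $n_c$ blocks. Call a triple $v=(c,t,\mathbf k)$ a *leaf*, and set

$$
Z_v=x_c+\sigma_c\,\xi_{c,t}(\mathbf k),\qquad \omega_c=\frac1{Rm^{n_c}},\qquad e_v=\omega_c\frac{|f(Z_v)|^r}{\varphi_c(Z_v)} .
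$$

Each $Z_v$ has density $\varphi_c$, so $X=\sum_ve_v1\{Z_v\in V_c\}$ has mean $I$. By (3), Proposition 3.5 and independence of the grids,

$$
\operatorname{Var}X\le\frac{2^{\bar n+1}}R\sum_c\bar g_c^2\le\frac{\varepsilon^2\bar I^2}{80}.
$$

Hence, with probability at least $0.95$,

$$
|X-I|\le\varepsilon\bar I/2. \tag{4}
$$

**Step 2: Dropping distant components.** For a leaf $v=(c,t,\mathbf k)$ and $i\notin S_c$, Markov's inequality and Lemma C.1(1) give

$$
\mathbb P\big(\varphi_i(Z_v)>K^{-2}\varphi_c(Z_v)\big)\le K\int\sqrt{\varphi_i\varphi_c}\le K^{-n_c-6}.
$$

For each $c$ there are at most $K^{n_c+4}$ choices of $(t,\mathbf k,i)$. Thus, with probability at least $1-1/K$,

$$
\varphi_i(Z_v)\le K^{-2}\varphi_c(Z_v)\quad\text{for all leaves }v=(c,t,\mathbf k)\text{ and all }i\notin S_c. \tag{5}
$$

Define local tensors and leaf masses by

$$
T_{c,t}(\mathbf k)=\sum_{i\in S_c}w_i\Big(\frac{\varphi_i(Z_v)}{\varphi_c(Z_v)}\Big)^{1/r},\qquad u_v=\omega_c\big(|T_{c,t}(\mathbf k)|^r+K^{-2}\big).
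$$

Under (5), $T_{c,t}(\mathbf k)$ differs from $f(Z_v)/\varphi_c(Z_v)^{1/r}$ by at most $K^{-2/r}$. Since $r\le2$, this gives

$$
e_v\le2u_v,\qquad u_v\le2e_v+3\omega_cK^{-2}. \tag{6}
$$

Event (5) also forces $i(Z_v)\in S_c$ for every leaf. Moreover,

$$
\mathbb E\sum_ve_v1\{i(Z_v)\in S_c\}=\int|f(z)|^r\sum_c1\{i(z)\in S_c\}\,dz\le\Delta I .
$$

By Markov's inequality, the sum on the left is at most $20\Delta\bar I$ with probability at least $0.95$. Together with (5) and (6), this yields

$$
\sum_vu_v\le40\Delta\bar I+3/K\le43\Delta\bar I. \tag{7}
$$

**Step 3: Sampling a leaf.** Arrange the leaves in a tree. The children of the root are the pairs $(c,t)$, and each later level fixes one more coordinate of $\mathbf k$. For a node $y$, let $u(y)$ be the total mass of the leaves below it. If $y=(c,t,k_1,\dots,k_l)$, then

$$
u(y)=\omega_c\big(\|T_{c,t}(k_1,\dots,k_l,\cdot)\|_r^r+m^{n_c-l}K^{-2}\big).
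$$

The function $\log(\varphi_i/\varphi_c)(x_c+\sigma_c\xi)$ is affine in $(\xi,\|\xi\|^2)$. On a grid, both $\xi$ and $\|\xi\|^2$ are sums of one term per block. Therefore $T_{c,t}$, and each of its slices, is a sum of $|S_c|$ rank-one tensors.

Apply Proposition 3.6 with $n=\bar n$ and $q=\lceil8(\bar n+6)L\rceil$ to attach a positive estimate $\hat u(y)$ to every node other than the root. An estimate is computed only when it is first needed, and is then stored. There are at most $K^{\bar n+5}$ nodes. Hence, with probability at least $1-1/K$,

$$
u(y)\le\hat u(y)\le\Lambda u(y)\quad\text{for all these nodes, where }\Lambda=\tilde O(1). \tag{8}
$$

To draw from the proposal, descend from the root, choosing each child with probability proportional to $\hat u$. Let $\pi_v>0$ be the probability of reaching the leaf $v$; it is the product of the probabilities used along the path. Under (8), each step from a node $y$ to a child $y'$ has probability at least $u(y')/(\Lambda u(y))$. Therefore

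$$
\pi_v\ge\frac{u_v}{\Lambda^{\bar n+1}\sum_{v'}u_{v'}} .
$$

Condition on the grids and the node estimates, and suppose (4)–(8) hold. The importance weight

$$
Y=e_v1\{Z_v\in V_c\}/\pi_v
$$

has mean $X\le2\bar I$. By (6) and (7), it satisfies $0\le Y\le86\Lambda^{\bar n+1}\Delta\bar I$. Hence

$$
\mathbb EY^2\le172\Lambda^{\bar n+1}\Delta\bar I^2=\tilde O(K^\theta)\,\bar I^2 .
$$

Let $\hat I$ be the average of $M=\tilde O(K^\theta/\varepsilon^2)$ independent copies of $Y$. Chebyshev's inequality gives $|\hat I-X|\le\varepsilon\bar I/2$ with probability at least $0.95$. Combined with (4), this gives $|\hat I-I|\le\varepsilon\bar I$. The total failure probability, including that of the cover, is at most $0.2+2/K\le1/4$.

**Step 4: Running time.** The costs are as follows.

- The cover costs $\tilde O(NDK^{2\theta})$.
- To generate a grid, orthonormalize its $n_cm$ Gaussian vectors and map the resulting basis to a uniformly random orthonormal frame. This has the same law as applying $U$ and costs $O(Dn_c^2m^2)$. All the grids cost $\tilde O(NRDm^2)$.
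- Since $\sum_c|S_c|\le N\Delta$, the rank-one factors and the estimates at the children of the root cost $\tilde O(RN\Delta mD)$.
- Each descent uses one binary search among the children of the root, at most $\bar nm$ new estimates costing $\tilde O(Nm)$ each, and $O(ND)$ operations to evaluate $f(Z_v)$ and $i(Z_v)$.

The total is $\tilde O(NDK^{3\theta}/\varepsilon^2)$, which is at most $C_\gamma NDK^\gamma/\varepsilon^2$. Stop any run that exceeds this budget and let it return $0$. The median of $O(\log(1/\delta))$ independent runs has the claimed guarantee. ∎

## D Proof of Proposition 3.4: Sparse covers

Let $J=1/\theta$ and $W=54/\theta$. Define $a^{(J)}=1$ and $a^{(j-1)}=3W\psi(a^{(j)})$. For $0\le j\le J$, put $s_j=a^{(j)}\sqrt L$ and $q_j=K^{j\theta-1}$. Since $D\ge CL$, we may assume $s_0\le\sqrt D/10$.

**Construction.** Let $H_0=[N]$. At stage $j=1,\dots,J$, each member $c$ of $H_{j-1}$ independently becomes a center with probability $q_j$, and we set $a_c=a^{(j)}$. Each member of $H_{j-1}$ within separation $s_j$ of a new center is assigned to one such center. The remaining indices form $H_j$. Since $q_J=1$, every index is eventually assigned. Let $O_c$ be the set of indices assigned to $c$, which may be empty.

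**Overlap.** An index with more than $3L/q_j$ members of $H_{j-1}$ within separation $s_j$ survives stage $j$ with probability at most $K^{-3}$. So, except with probability $JK^{-2}$, every member of $H_j$ has at most $3L/q_j$ members of $H_j$ within separation $s_j$.

By Lemma C.1(3), every $i\in[N]$ then has at most $3L/q_j$ members of $H_j$ within separation $s_j/3$. This also holds for $j=0$, because $N\le K$. Given such an $H_j$, the number of stage $j+1$ centers within separation

$$
s_j/3=W\psi(a^{(j+1)})\sqrt L
$$

of $i$ is binomial with mean at most $3LK^\theta$. By the Chernoff bound, it exceeds $18LK^\theta$ with probability at most $2^{-18L}$. A union bound shows that, with probability $1-O(J/K)$,

$$
\#\{c:\rho(i,c)\le W\psi(a_c)\sqrt L\}\le18JLK^\theta\quad\text{for every }i. \tag{9}
$$

This implies the overlap bound.

**Implementation.** At stage $j$ it suffices to list all pairs $(i,c)$ in which $c$ is a new center and $\rho(i,c)\le s$, where $s=\psi(a^{(j)})\sqrt L$.

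Draw $\upsilon$ uniformly from $[0,1]$, and set

$$
\iota_i=\lfloor\log\sigma_i+\upsilon\rfloor,\qquad y_i=(e^{-\iota_i}x_i,\sqrt D\log\sigma_i)\in\mathbb R^{D+1}.
$$

If $\rho(i,c)\le s$, then $\iota_i=\iota_c$ with probability at least $0.9$. Whenever $\iota_i=\iota_c$, the distance $\|y_i-y_c\|$ is within a factor $e$ of $\rho(i,c)$.

Let $\ell=6s/\theta$. Hash $i$ to the tuple consisting of $\iota_i$ and $\lceil L\rceil$ values $\lfloor\langle g,y_i\rangle/\ell+\upsilon'\rfloor$. Each value uses its own independent standard Gaussian vector $g$ and uniform shift $\upsilon'$, shared by all indices. One such value separates two points at distance $t$ with probability at most $t/\ell$, and fails to separate them with probability at most $\ell/t$. It follows that:

- a pair with $\rho\le s$ collides with probability at least $0.9(1-\theta/2)^{\lceil L\rceil}\ge K^{-\theta}/4$;
- a pair with $\rho>Ws=9\ell$ collides with probability at most $3^{-L}\le1/K$.

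Repeat the hashing $\lceil16LK^\theta\rceil$ times, grouping equal hash values by sorting, and compute $\rho$ for each colliding pair $(i,c)$. A required pair is missed with probability at most $K^{-4}$. So the construction is reproduced exactly, except with probability $K^{-2}$.

Under (9), each repetition checks at most $N+18JNLK^\theta$ pairs in expectation, at cost $O(D)$ each. Markov's inequality now gives the stated running time with overall probability at least $0.95$. ∎

## E Proof of Proposition 3.5: Second moments of random grids

In this appendix, norms and inner products of functions are taken under the standard Gaussian measure. Write $g=\sum_{k\ge0}g_k$ for the Hermite decomposition. We use two classical facts.

- **Hypercontractivity [24].** For $t\in[0,1]$, we have $\sum_kt^k\|g_k\|_2^2\le\|g\|_{1+t}^2$.
- **Spherical harmonics [8].** The homogeneous polynomials of degree $k$ are spanned by the functions $\|z\|^{k-l}Y(z)$, where $k-l\ge0$ is even and $Y$ is harmonic and homogeneous of degree $l$. For a unit vector $z$, the average of $Y$ over the unit vectors $v$ with $\langle v,z\rangle=t$ equals $P_l(t)Y(z)$. Here $P_l$ is a normalized Gegenbauer polynomial, and $|P_l|\le1$ on $[-1,1]$.

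**One pair of grid points.** Suppose $\mathbf k$ and $\mathbf k'$ agree in exactly $j$ blocks, of total dimension $D'\le2jD/n$. The two grid points share their projection onto a uniformly random subspace of dimension $D'$ and are otherwise independent. Writing $\Pi$ for that projection, we have

$$
\mathbb E\,g(\xi(\mathbf k))g(\xi(\mathbf k'))=\langle g,\mathcal Kg\rangle ,
$$

where $\mathcal K$ is the average over $\Pi$ of the operators $\mathbb E[\,\cdot\mid\Pi Z]$. In particular, $\mathcal K$ is self-adjoint.

For a homogeneous polynomial $w$ of degree $k$, let $w^\circ(z)=\mathbb E\,w(z+iG)$, where $G$ is standard Gaussian. The map $w\mapsto w^\circ$ is a linear bijection onto the $k$th Hermite space. Averaging a polynomial over an added circular complex Gaussian vector leaves it unchanged, so

$$
\mathbb E[w^\circ(Z)\mid\Pi Z]=(w\circ\Pi)^\circ(Z).
$$

Fix a unit vector $z$ and let $H=\|\Pi z\|^2$. This variable has the $\mathrm{Beta}(D'/2,(D-D')/2)$ law, interpreted as a point mass when $D'\in\{0,D\}$. Given $H>0$, the direction of $\Pi z$ is uniform among the unit vectors whose inner product with $z$ is $\sqrt H$. For $w(z)=\|z\|^{k-l}Y(z)$ it follows that

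$$
\mathbb E\,w(\Pi z)=\mathbb E\big[H^{k/2}P_l(\sqrt H)\big]\,w(z).
$$

Thus $\mathcal K$ preserves the $k$th Hermite space, and its eigenvalues there are at most $\mathbb EH^{k/2}$.

Hölder's inequality gives $\|g\|_{1+t}\le\|g\|_1^{1-s}\|g\|_2^s\le\bar gK^{as}$, where $s=2t/(1+t)$. Combining this with hypercontractivity at $t=\sqrt H$, we obtain

$$
\langle g,\mathcal Kg\rangle\le\mathbb E\sum_kH^{k/2}\|g_k\|_2^2\le\bar g^2\,\mathbb E\min\big(K^{4a\sqrt H},K^{2a}\big). \tag{10}
$$

**Summing over pairs.** The fraction of pairs that agree exactly on a given set of $j$ blocks is at most $m^{-j}\le K^{-\theta j}$. There are $2^n$ sets of blocks, so it suffices to show that

$$
K^{-\theta j}\langle g,\mathcal Kg\rangle\le2\bar g^2 .
$$

For $j=0$ and for $j\ge2a/\theta$, this is immediate from (10).

Suppose $1\le j<2a/\theta$. Put $t_0=(\theta/(4a))^2$ and $q=\lceil2aL\rceil$. The choice of $n$ gives $D'/D\le t_0/6$, and $D\ge CL$ gives $2q/D\le t_0/6$. Hence

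$$
\mathbb EH^q=\prod_{i=0}^{q-1}\frac{D'+2i}{D+2i}\le(t_0/3)^q ,
$$

so $\mathbb P(H>t_0)\le3^{-q}\le K^{-2a}$. Now (10) yields $\langle g,\mathcal Kg\rangle\le(K^\theta+1)\bar g^2$, which proves the claim. ∎

## F Proof of Proposition 3.6: Crude tensor norms

Assume $T\ne0$ and let $\tau=1/(16n)$. Let $T_1,\dots,T_m$ be the slices of $T$ along its first mode. Contract that mode to obtain

$$
T'=\sum_kg_kE_k^{-1/r}T_k,
$$

where the $g_k$ are standard Gaussian, the $E_k$ are standard exponential, and all are independent.

**Lower bound.** The maximum of $\|T_k\|_r^r/E_k$ over $k$ has the law of $\|T\|_r^r/E_1$. It is therefore at least $\tau\|T\|_r^r$ with probability at least $1-\tau$. Let $k^*$ attain the maximum, and condition on every variable except $g_{k^*}$. By the triangle inequality, the values of $g_{k^*}$ for which

$$
\|T'\|_r<\tau E_{k^*}^{-1/r}\|T_{k^*}\|_r
$$

form a set of diameter at most $2\tau$. This set has probability at most $\tau$. Hence $\|T'\|_r^r\ge\tau^3\|T\|_r^r$ with probability at least $1-2\tau$.

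**Upper bound.** Since $r\le2$, Jensen's inequality and subadditivity of $t\mapsto t^{r/2}$, applied to each entry, give

$$
\mathbb E\big[\|T'\|_r^r\mid E_1,\dots,E_m\big]\le\sum_k\|T_k\|_r^r/E_k .
$$

All the $E_k$ exceed $\tau/m$ with probability at least $1-\tau$, and $\mathbb E[E_k^{-1}1\{E_k>\tau/m\}]\le\log(em/\tau)$. By Markov's inequality, $\|T'\|_r^r\le\tau^{-1}\log(em/\tau)\|T\|_r^r$ with probability at least $1-2\tau$.

**Iteration.** Contracting all the modes in this way costs $O(N'nm)$ and leaves a scalar $s$. With probability at least $1-4n\tau=3/4$,

$$
\|T\|_r^r\le\tau^{-3n}|s|^r\le\Lambda\|T\|_r^r .
$$

Take a median of $q$ independent copies of $\tau^{-3n}|s|^r$ and apply Hoeffding's inequality. ∎

## G Proofs of Corollary 3.7 and Theorem 4.1

**Corollary 3.7.** Let $f$ be half the difference of the two densities, so that $I=\tau$ when $r=1$. For $s=0,1,\dots$, run the algorithm of Theorem 3.3 with exponent $\gamma/2$, accuracy $\varepsilon/2$, failure probability $\delta/(s+2)^2$ and $K=2^{s+1}N/\varepsilon$. Stop as soon as $\hat I\ge2/K$.

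With probability at least $1-\delta$, every run is accurate. On that event, stopping implies $\tau\ge1/K$, and hence $|\hat I-\tau|\le\varepsilon\tau$. The procedure stops no later than the first run with $K\ge5/\tau$. Summing the running times proves the claim. ∎

**Theorem 4.1.** Let $\nu=\varphi(\cdot-x_0;\sigma)$. By the triangle and Cauchy–Schwarz inequalities and independence of the sample points,

$$
\mathbb E\big(\Phi\mathrm{SD}_1(Q_N,P)-\Phi\mathrm{SD}_1(\mu,P)\big)^2
\le\sum_d\mathbb E\int\frac{\big((Q_N-\mu)(\mathcal T_d\Phi)\big)^2}{\nu}
\le\frac1N\,\mathbb E_\mu\int\frac{\varphi(z-X;\sigma)^2}{\nu(z)}\Big\|b(X)+\frac{z-X}{\sigma^2}\Big\|^2dz .
$$

The right side equals $V(\mu)/N$, because

$$
\varphi(z-x;\sigma)^2/\nu(z)=e^{\|x-x_0\|^2/\sigma^2}\varphi(z-2x+x_0;\sigma).
$$

Finiteness of $V(P)$ implies $P(\|b\|)<\infty$, so integration by parts gives $\Phi\mathrm{SD}_1(P,P)=0$. Under $H_0$, Markov's inequality then gives $\Phi\mathrm{SD}_1(Q_N,P)\le\sqrt{V(P)/(\alpha N)}$ with probability at least $1-\alpha$. Theorem 3.1 now bounds the level by $2\alpha$.

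For general $\mu$, with probability at least $1-3\alpha$ we have both $B\le\mathbb EB/\alpha$ and

$$
\hat S\ge\frac34\Big(\Phi\mathrm{SD}_1(\mu,P)-\sqrt{\frac{V(\mu)}{\alpha N}}\Big)-\frac BN .
$$

Under the stated separation condition, the right side exceeds the rejection threshold. ∎
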